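# Pseudo-minimal and asymptotically minimal residual methods for the Hermitian Lyapunov equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-minimal residual (PMR) method of Lund and Palitta solves a Lyapunov equation at essentially the cost of a Galerkin method. In experiments with Hermitian coefficients its residual norm decreases monotonically and stays a few percent above the minimal one. We ask what determines this gap and whether another low-rank modification closes it. To this end we embed PMR, as the case $\sigma=0$, in a family with a shift $\sigma$.

Let the coefficient be Hermitian negative definite, let $a$ be the distance from the origin to the part of its spectrum excited by the constant term, and let that term have rank one. We prove that the Frobenius norm of the residual decreases strictly for every $\sigma\in[0,a]$. For bounded operators on which the Lanczos process does not terminate, the upper limit of the ratio of the PMR residual to the minimal one is at most $3/\sqrt8\approx1.0607$, whatever the condition number. This constant is best possible. For $\sigma=a$ the ratio tends to $1$. We also give finite-step versions and, under a Weyl-type growth condition, a bound at every step that is independent of the condition number.

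For constant terms of higher rank monotonicity can fail. If the block Lanczos coefficients converge to multiples of the identity, we obtain exact limiting ratios for every rank: less than $1.0151$ for PMR, and $1$ for $\sigma=a$.

**Novelty statement.** For Hermitian Lyapunov equations with a rank-one constant term, an explicit low-rank modification is shown to have monotone and asymptotically minimal residuals. The sharp asymptotic gap between PMR and the minimal residual method is determined.

## 1 Introduction

We study projection methods for the Lyapunov equation
$$AX+XA^*+CC^*=0,\tag{1}$$
where $A$ is Hermitian negative definite and $C$ has $r$ linearly independent columns. The coefficient may be a matrix or a bounded, boundedly invertible operator on a Hilbert space. The second setting lets the number of iterations tend to infinity.

We put $S=-A$ and define the spectral measure $\mu$ by $\int f\,d\mu=\operatorname{trace}(C^*f(S)C)$. The smallest and largest points of its support are $a$ and $b$, and $\kappa=b/a$. For $r=1$ we write $c$ for $C$. Identity matrices are omitted in shifts such as $S+\sigma$, and an underlined matrix is padded with zeros. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. Arithmetic is exact.

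Equation (1) arises in model reduction, in control, and from discretized elliptic problems; see [14]. Given an orthonormal basis $\mathcal V_m$ of the $m$th block Krylov subspace, one seeks $X_m=\mathcal V_mY\mathcal V_m^*$. The Galerkin method obtains $Y$ from a small Lyapunov equation. It is cheap, but any positive residual history can occur, even for symmetric $A$ and $r=1$ [10]. The minimal residual (MR) method [7, 8, 12] minimizes the Frobenius norm of the residual, which requires a more expensive matrix least-squares solve.

Lund and Palitta [9] proposed adding a rank-$r$ term to the projected coefficient matrix. Their aim was to combine Galerkin cost with monotone, MR-like convergence, and their main example, PMR, uses the harmonic modification of [5]. In their Hermitian experiments it comes very close to this aim. For instance, in iterations 46–49 of [9, Table 1] the PMR residual exceeds the minimal one by between 1.5% and 3.5%. Their analysis bounds the distance between two modification matrices in Kronecker form. It does not compare residual norms or address monotonicity.

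We ask why the gap is so small and whether it can be removed at no extra cost. We consider shifted harmonic modifications, in which $\sigma=0$ is PMR, and prove the following.

1. For $r=1$ and $0\le\sigma\le a$, the residual norm decreases strictly (Theorem 1).
2. For every $r$, the ratio to the minimal residual has a computable bound that does not involve $\kappa$ (Theorem 2).
3. For $r=1$ and $\mu$ of infinite support, the upper limit of this ratio for PMR is at most $(3\kappa+1)/\sqrt{8\kappa(\kappa+1)}<3/\sqrt8$. The bound is attained for each $\kappa>1$. For $\sigma=a$ the ratio tends to $1$ (Theorem 3).
4. For every $r$, if the block Lanczos coefficients converge to multiples of the identity, the ratio has an explicit limit below $1.0151$. The corresponding Galerkin limit can be of order $\kappa^{1/4}$ (Theorem 4).
5. For $r=1$, under a growth condition on $\mu$, the ratio is bounded at every step independently of $\kappa$ (Theorem 5). The condition holds with high probability for Laplacians in up to three dimensions with Gaussian $c$.

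Several ingredients are known. Shifted harmonic Ritz values and Gauss–Radau matrices are classical [6, 11] and have been used for matrix functions [4, 5]. Low-rank residual formulas for oblique projections appear in [9, 16]. Simoncini and Druskin [15] showed that the Galerkin convergence rate is governed by $S+a$, and Beckermann [1] analyzed Galerkin residuals through shifted linear systems. These works give convergence bounds, whereas we compare with the minimal residual of the same problem at the same step.

Comparisons of that kind are known for univariate Stieltjes functions. After Schweitzer [13], Chen and Persson [2] showed by a Kantorovich-type argument that the sharp worst-case factor for the Lanczos method in the Euclidean norm is $(\kappa^{1/2}+\kappa^{-1/2})/2$. We also use the Kantorovich inequality, but for a matrix whose condition number is at most $2$.

Section 2 introduces the framework. Section 3 treats monotonicity and Section 4 the comparison with MR. Examples follow in Section 5 and conclusions in Section 6.

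## 2 Shifted harmonic modification framework

The block Lanczos process gives
$$S\mathcal V_m=\mathcal V_mT+V_{m+1}B^*,\qquad C=\mathcal V_mG .$$
Here $T=T_m$ is block tridiagonal with diagonal blocks $\alpha_j$ and subdiagonal blocks $\beta_j$. Moreover $B=E_m\beta_m^*$ and $G=E_1\Gamma$, where $E_j=e_j\otimes I_r$. We assume that no breakdown occurs, so that $\Gamma,\beta_1,\dots,\beta_m$ are nonsingular. Let $\ell=\ell_m\ge a$ be the smallest eigenvalue of $T$.

In the basis $\mathcal V_{m+1}$, the residual of $\mathcal V_mY\mathcal V_m^*$ is
$$R(Y)=\begin{bmatrix}GG^*-TY-YT&-YB\\-B^*Y&0\end{bmatrix}.\tag{2}$$
The Galerkin residual $R_m^{\rm G}$ has zero leading block. The MR residual $R_m^{\rm MR}$ has least norm, and it is attained at a Hermitian $Y$.

For $x\ge0$ put
$$F_x=(T+x)^{-1}B,\qquad K_x=\begin{bmatrix}-F_x\\ I\end{bmatrix}.$$
The *shifted harmonic method* computes $Y^\sigma$ from
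$$(T+F_\sigma B^*)Y+Y(T+F_\sigma B^*)^*=GG^*,\tag{3}$$
and we write $R^\sigma=R^\sigma_m=R(Y^\sigma)$. This is a low-rank modification in the sense of [9]. The choice $\sigma=0$ is PMR, and every shift has the same cost. Unless stated otherwise, $0\le\sigma\le\ell$. Thus any fixed $\sigma\in[0,a]$ is admissible, and so is the parameter-free choice $\sigma=\ell_m$.

Our analysis uses the Radau matrix
$$\hat T=\begin{bmatrix}T&B\\B^*&B^*F_\sigma-\sigma\end{bmatrix}.$$
For all $Y$ and $x\ge0$,
$$R(Y)=\underline G\,\underline G^*-\hat T\underline Y-\underline Y\hat T,\qquad K_x^*(\hat T+x)\underline Y=0 .\tag{4}$$
Let $M_j(x)=E_j^*(T_j+x)^{-1}E_j$. Block elimination gives
$$\Phi(x):=K_x^*\underline G=(-1)^m\beta_mM_m(x)\cdots\beta_1M_1(x)\Gamma,\tag{5}$$
which is nonsingular. By (4), $K_0^*R(Y)K_0=\Phi(0)\Phi(0)^*$, so no residual vanishes.

With $P=[I,\ F_\sigma]$ we have $\hat T+\sigma=P^*(T+\sigma)P$, whose kernel is the range of $K_\sigma$. Hence there is a unitary $Q=[Q_0,Q_1]$ such that
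$$Q_0=K_\sigma(K_\sigma^*K_\sigma)^{-1/2},\qquad Q^*\hat TQ=\operatorname{diag}(-\sigma I_r,\Theta),\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_{mr}).$$
Define $U$ by
$$Q^*E_{m+1}=\begin{bmatrix}I\\U\end{bmatrix}(K_\sigma^*K_\sigma)^{-1/2}.$$
Then $I+U^*U=K_\sigma^*K_\sigma$. The vectors with zero last block are exactly those of the form $Q[-U^*y;\,y]$.

**Proposition 1.** *The following statements hold.*

(i) *We have $\ell\le\theta_i\le b$, and $U=(\ell+\sigma)^{-1/2}(\Theta-\ell)^{1/2}\hat U$ with $\|\hat U\|_2\le1$.*

(ii) *Equation (3) has a unique solution, which is positive semi-definite. For some $W\neq0$,*
$$Q^*R^\sigma Q=\begin{bmatrix}-U^*W-W^*U&W^*\\W&0\end{bmatrix}.$$

(iii) *As $Y$ ranges over the Hermitian matrices, $Q^*R(Y)Q$ ranges over $Q^*R^\sigma Q+\mathcal E(Z)$ with $Z$ Hermitian, where*
$$\mathcal E(Z)=\begin{bmatrix}2\sigma U^*ZU&U^*Z(\Theta-\sigma)\\(\Theta-\sigma)ZU&-\Theta Z-Z\Theta\end{bmatrix}.$$

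(iv) *For $x\ge0$ let $U_x=(x-\sigma)(\Theta+x)^{-1}U$. Then*
$$K_x^*K_x=K_x^*Q_0\,(I+U_x^*U_x)\,Q_0^*K_x,\qquad\|U_x\|_2^2\le\frac{(x-\sigma)^2}{4(\ell+\sigma)(\ell+x)} .$$

(v) *The rows $w_i$ of $W$ and $g_i$ of $Q_1^*\underline G$ satisfy $K_{\theta_i}^*Q_0\,w_i^*=\Phi(\theta_i)g_i^*$.*

*Proof.* (i) On vectors with zero last block, the Rayleigh quotient of $\hat T$ is at least $\ell$. This says $(\ell+\sigma)UU^*\preceq\Theta-\ell$, which gives $\theta_i\ge\ell$ and the factorization. Since $T_{m+1}+\sigma\succ0$, a Schur complement argument gives $\hat T\preceq T_{m+1}\preceq b$.

(ii), (iii) The formula $Q^*\underline YQ=[-U,\ I]^*Z[-U,\ I]$ defines a bijection between $Y$ and $Z$. Under it,
$$-Q^*(\hat T\underline Y+\underline Y\hat T)Q=\mathcal E(Z).$$
Equation (3) reads $PR(Y)P^*=0$, that is, $Q_1^*R(Y)Q_1=0$. This is the equation $\Theta Z+Z\Theta=Q_1^*\underline G\,\underline G^*Q_1$, whose solution is unique and semi-definite. The leading block in (ii) follows from $E_{m+1}^*R^\sigma E_{m+1}=0$. Finally, $W\ne0$ because $R^\sigma\neq0$.

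(iv) For $x\ne\sigma$, the matrices $K_x$ and $(\hat T+x)^{-1}E_{m+1}$ have the same range. Hence $Q^*K_x=[I;\,U_x]\,Q_0^*K_x$, which also holds for $x=\sigma$. The bound follows from (i) and
$$\frac{\theta-\ell}{(\theta+x)^2}\le\frac1{4(\ell+x)} .\tag{6}$$

(v) Multiply the first identity in (4) by $K_{\theta_i}^*$ on the left and by $Q_1e_i$ on the right. Then use $R^\sigma Q_1e_i=Q_0w_i^*$. ∎

For $r=1$ we take all projected quantities real. The map $q\mapsto q(\hat T)\underline G$ is then an isometry from the polynomials of degree at most $m$, normed in $L^2(\mu)$, onto $\mathbb C^{m+1}$. Polynomials of degree less than $m$ correspond to vectors with zero last entry.

Let $p$ correspond to $Q_0$. Since $\hat T$ is unreduced tridiagonal, the $\theta_i$ are distinct and all $g_i\neq0$. Therefore
$$p(x)=p(0)\prod_{i=1}^m(1-x/\theta_i),\qquad\int p^2\,d\mu=1 .$$
We put $h(x)=1/|p(-x)|$, which is decreasing on $[0,\infty)$.

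**Lemma 1.** *Let $r=1$. Then $|w_i|=|g_i|\,h(\theta_i)$, and*
$$\|R^{\rm MR}\|^2\ge\frac34\int_{[0,2\ell]}h^2\,d\mu,\qquad\|R^{\rm MR}\|\ge\frac89h(0)^2,\tag{7}$$
$$\|R^\sigma\|\le2\Big(\int h^2\,d\mu\Big)^{1/2}+h(0)^2 .\tag{8}$$

*Proof.* If $\deg q\le m$, then $q(t)-q(-x)$ is divisible by $t+x$. So (4) gives $K_x^*q(\hat T)\underline G=q(-x)\Phi(x)$. With $q=p$, Proposition 1(v) yields the formula for $w_i$, and Proposition 1(iv) yields
$$\frac{\Phi(x)^2}{\|K_x\|^2}=\frac{h(x)^2}{1+\|U_x\|^2}.$$
Here $\|U_0\|^2\le1/8$, and $\|U_x\|^2\le1/3$ for $0\le x\le2\ell$. The second bound in (7) now follows from $K_0^*R(Y)K_0=\Phi(0)^2$.

Under the isometry, $R(Y)$ corresponds to a polynomial $f(x,y)=1-(x+y)\tilde f(x,y)$ of degree at most $m$ in each variable. We have $\|R(Y)\|^2=\iint|f|^2\,d\mu\,d\mu$. Since $f(x,-x)=1$, the Cauchy–Schwarz inequality gives
$$\int|f(x,y)|^2\,d\mu(y)\ge\Phi(x)^2/\|K_x\|^2 .$$
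Integrating in $x$ proves the first bound.

By Proposition 1(ii), $R^\sigma$ corresponds to $p(x)v(y)+v(x)p(y)$ for a real polynomial $v$ of degree less than $m$. Thus $p(x)v(-x)+v(x)p(-x)=1$.

The function $z(x)=v(-x)/p(-x)$ is analytic in the closed right half-plane and vanishes at infinity. On the imaginary axis, $2\operatorname{Re}z=|p|^{-2}\in[0,h(0)^2]$. By the maximum principle, $0\le z(x)\le h(0)^2/2$ for $x\ge0$. Since $v(x)=1/p(-x)-p(x)z(x)$ and $\|R^\sigma\|\le2\|v\|_{L^2(\mu)}$, we obtain (8). ∎

## 3 Monotonicity of the residual

The idea is to join two consecutive iterations by a continuous path. Sending the last Lanczos coefficient to infinity undoes the last step, and the residual norm increases along the way.

**Theorem 1.** *Let $r=1$, fix $\sigma\in[0,a]$, and put $R_0^\sigma=cc^*$. Then $\|R_m^\sigma\|<\|R_{m-1}^\sigma\|$ for every $m\ge1$. In particular, the PMR residual norm decreases strictly.*

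*Proof.* Keep $T$ and $G$ fixed, and let $\beta=\beta_m$ vary in $(0,\infty)$. Every such value occurs for some positive definite $S$, so Proposition 1 applies. Write $R=R_m^\sigma$ and $Y=Y^\sigma$.

*Step 1: $\|R\|\to\|R_{m-1}^\sigma\|$ as $\beta\to\infty$.* Put $k=(T+\sigma)^{-1}e_m$, $z=\beta^2Ye_m$ and $\varepsilon=\beta^{-2}$. Then (3) becomes the square linear system
$$GG^*-TY-YT=kz^*+zk^*,\qquad Ye_m=\varepsilon z$$
for a real symmetric $Y$ and a real $z$. Moreover, $\|R\|^2=\|kz^*+zk^*\|^2+2\varepsilon\|z\|^2$.

At $\varepsilon=0$ we have $Y=\operatorname{diag}(Y',0)$, and $GG^*-TY-YT$ is the residual of $Y'$ at step $m-1$. The vector $k$ is a multiple of the vector $K_\sigma$ of that step. The first equation therefore says that this residual has zero compression to $k^\perp$, which is (3) at step $m-1$. (For $m=1$, $Y'$ is void.)

This determines $Y'$, and then $z$, uniquely. So the system is nonsingular at $\varepsilon=0$, and the claim follows by continuity.

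*Step 2: the derivative.* Let a dot denote $\beta\,d/d\beta$, and put $e=e_{m+1}$ and $y=[YB;\,0]$. By (2) and (3),
$$R=-K_\sigma y^*-yK_\sigma^*,\qquad Re=-y,\qquad\dot K_\sigma=K_\sigma-e .$$
Since $Q_1^*K_\sigma=0$, it follows that $Q_1^*\dot RQ_1=Q_1^*(ey^*+ye^*)Q_1$. Differentiating (2) instead gives
$$Q^*\dot RQ=-Q^*(ey^*+ye^*)Q+\mathcal E(Z),\qquad Z=Q_1^*\underline{\dot Y}Q_1 .$$

Let $u_i$ be the entries of $U$, and put $\nu=(1+\|U\|^2)^{-1/2}$ and $\zeta=\sum_iu_iw_i$. Then $Q^*e=\nu[1;\,U]$ and $Q^*y=-\nu[-\zeta;\,W]$. Comparing the two expressions for $Q_1^*\dot RQ_1$, we find
$$Z_{ij}=2\nu^2\,\frac{u_iw_j+w_iu_j}{\theta_i+\theta_j}.$$
Furthermore,
$$\langle R,\dot R\rangle=2\|y\|^2-4\sigma\zeta\,U^*ZU+2W^*(\Theta-\sigma)ZU .$$
Introduce
$$\omega_i=\sum_j\frac{u_j^2}{\theta_i+\theta_j},\qquad\xi=\sum_i\omega_iu_iw_i,\qquad\Sigma=\sum_{i,j}\frac{u_iw_iu_jw_j}{\theta_i+\theta_j}.$$
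By symmetry in $i$ and $j$, $\sum_{i,j}\theta_iu_iw_iu_jw_j/(\theta_i+\theta_j)=\zeta^2/2$. Substituting $Z$, we obtain
$$\frac{\langle R,\dot R\rangle}{2\nu^2}=2\zeta^2-8\sigma\zeta\xi-2\sigma\Sigma+\sum_i\big(1+2(\theta_i-\sigma)\omega_i\big)w_i^2 .\tag{9}$$

*Step 3: positivity.* By Proposition 1(i), $u_j^2=\pi_j(\theta_j-\ell)/(\ell+\sigma)$ with $\pi_j\ge0$ and $\sum_j\pi_j\le1$. Hence
$$\omega_i<\frac1{\ell+\sigma},\qquad\sum_i\pi_i\omega_i\le\frac1{\ell+\sigma}\sum_{i,j}\frac{\pi_i\pi_j\theta_j}{\theta_i+\theta_j}\le\frac1{2(\ell+\sigma)} .$$
The Cauchy–Schwarz inequality and $\sigma\le\ell$ give
$$2\zeta^2-8\sigma\zeta\xi\ge-8\sigma^2\xi^2\ge-\frac{4\sigma^2}{(\ell+\sigma)^2}\sum_i(\theta_i-\ell)\omega_iw_i^2\ge-\sum_i(\theta_i-\ell)\omega_iw_i^2 .$$
Also $\Sigma\le\sum_i\omega_iw_i^2$, because $2u_iw_iu_jw_j\le w_i^2u_j^2+w_j^2u_i^2$. The right-hand side of (9) is therefore at least
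$$\sum_i\big(1+(\theta_i+\ell-4\sigma)\omega_i\big)w_i^2\ge\sum_i(1-2\sigma\omega_i)w_i^2>0 .$$
Thus $\|R\|$ increases strictly with $\beta$, and Step 1 completes the proof. ∎

## 4 Connections to the minimal residual method

### 4.1 A computable bound

The relevant quantity is
$$\delta=\delta_m=\frac{\sum_i(\theta_i-\ell)\|w_i\|^2}{(\ell+\sigma)\|W\|^2}.$$
It measures how far the residual is from being concentrated at the lower end of the spectrum. It can be computed from the projected problem.

**Theorem 2.** *For every $r$, $m$ and $0\le\sigma\le\ell$,*
$$\frac{\|R_m^\sigma\|^2}{\|R_m^{\rm MR}\|^2}\le(1+2\delta)\Big(c_\sigma+\frac54\delta\Big),\qquad c_\sigma=1+\frac{(\ell-\sigma)^2}{8\ell(\ell+\sigma)} .$$
*Here $c_0=9/8$ and $c_\ell=1$.*

*Proof.* By Proposition 1(i), $\|U^*W\|^2\le\delta\|W\|^2$. Hence
$$2\|W\|^2\le\|R^\sigma\|^2\le2(1+2\delta)\|W\|^2 .\tag{10}$$
Define Hermitian matrices $N$ and $\Xi$ by
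$$\Theta N+N\Theta=(\Theta-\sigma)WU^*+UW^*(\Theta-\sigma),\qquad\Xi=\begin{bmatrix}0&W^*\\W&N\end{bmatrix}.\tag{11}$$
Then $\langle\Xi,\mathcal E(Z)\rangle=0$ for every Hermitian $Z$. By Proposition 1(iii), $\langle\Xi,Q^*R^{\rm MR}Q\rangle=2\|W\|^2$, so
$$\|R^{\rm MR}\|^2\ge\frac{4\|W\|^4}{2\|W\|^2+\|N\|^2}.\tag{12}$$

Let $\hat u_j$ be the rows of $\hat U$. Solving (11) entrywise and applying the Cauchy–Schwarz inequality gives
$$|N_{ij}|^2\le k_{ij}\big(|w_i\hat u_j^*|^2+|w_j\hat u_i^*|^2\big),$$
where
$$k_{ij}=k_{ji}=\frac{(\theta_i-\sigma)^2(\theta_j-\ell)+(\theta_j-\sigma)^2(\theta_i-\ell)}{(\ell+\sigma)(\theta_i+\theta_j)^2}.$$
Since $\hat U$ is a contraction, $\|N\|^2\le2\sum_i\|w_i\|^2\max_jk_{ij}$.

The function $\theta\mapsto(\theta-\sigma)^2/(\theta+\ell)$ has derivative at most $1$. Together with (6), this gives
$$(\ell+\sigma)k_{ij}\le\frac{(\theta_i-\sigma)^2}{4(\theta_i+\ell)}+(\theta_i-\ell)\le\frac{(\ell-\sigma)^2}{8\ell}+\frac54(\theta_i-\ell).$$
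Hence $\|N\|^2\le2\|W\|^2(c_\sigma-1+\frac54\delta)$. Now combine (10) and (12). ∎

For $r=1$ the iteration itself makes $\delta$ small. Put
$$\tau=\sum_{i=1}^m\frac{2\ell}{\theta_i+\ell}\ \ge\ \frac{2m}{\kappa+1}.$$
This is a weighted count of the $\theta_i$ that are comparable to $\ell$.

**Proposition 2.** *Let $r=1$, $0\le\epsilon\le1$ and $\eta=\mu[0,(1+\epsilon)\ell]/\|c\|^2$. If $\tau>2$, then*
$$1+\frac\delta2\le\Big(\frac{8e^{\epsilon\tau}}{3\eta}\Big)^{1/(2\tau-4)} .$$
*If $\mu$ has infinite support, then $\delta_m\to0$ for any shifts $\sigma_m\in[0,\ell_m]$.*

*Proof.* For $x\ge\ell$, Bernoulli's inequality gives
$$\Big(\frac{x+\ell}{2\ell}\Big)^{\tau}\le\frac{h(\ell)}{h(x)}=\prod_j\Big(1+\frac{2\ell}{\theta_j+\ell}\cdot\frac{x-\ell}{2\ell}\Big)\le e^{\tau(x-\ell)/(2\ell)} .$$
Let $\bar t$ be the mean of the numbers $(\theta_i+\ell)/(2\ell)$ with weights $w_i^2/\|W\|^2$. Then $\delta\le2(\bar t-1)$, and hence $1+2\delta\le\bar t^{\,4}$.

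By Lemma 1, the left inequality above, Jensen's inequality and $\sum_ig_i^2\le\|c\|^2$,
$$\bar t^{\,2\tau}\|W\|^2\le\|c\|^2h(\ell)^2 .$$
By (10), (7) and the right inequality above,
$$2\bar t^{\,4}\|W\|^2\ge\tfrac34\,\eta\,\|c\|^2h(\ell)^2e^{-\epsilon\tau}.$$
Dividing gives $\bar t^{\,2\tau-4}\le8e^{\epsilon\tau}/(3\eta)$, which proves the bound.

Now fix $\epsilon>0$. Then $\eta\ge\mu[a,(1+\epsilon)a]/\|c\|^2>0$, while $\tau\to\infty$ as $m\to\infty$. So $\limsup(1+\delta_m/2)\le e^{\epsilon/2}$, and $\epsilon$ is arbitrary. ∎

**Corollary 1.** *Let $A$ be a matrix, $r=1$, and $\Lambda=\log(3\|c\|^2/\mu\{a\})$. If $\tau\ge\max(4,\Lambda)$, then*
$$\|R_m^\sigma\|^2\le\big(c_\sigma+54\Lambda/\tau\big)\|R_m^{\rm MR}\|^2 .$$

*Proof.* Proposition 2 with $\epsilon=0$ gives $\delta\le2(e^{\Lambda/\tau}-1)\le4\Lambda/\tau\le4$. For $\delta\le4$, the bound in Theorem 2 is at most $c_\sigma+13.5\,\delta$. ∎

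### 4.2 The limiting ratio

In this subsection the Lanczos process never breaks down. The Krylov subspaces are dense in the invariant subspace generated by $C$, so $\ell_m\to a$. We allow shifts $\sigma_m\in[0,\ell_m]$ that converge to some $\sigma\in[0,a]$, and we write
$$\psi(t)=\frac{1+t}{2\sqrt t}.$$
The next lemma shows that the ratio of residual norms is asymptotically the secant of the angle between $K_{\sigma_m}$ and $K_{\ell_m}$.

**Lemma 2.** *Suppose that $\delta_m\to0$.*

(a) *If $U_\ell^*U_\ell=t_m^2I+o(1)$ for scalars $t_m$, then $\|R_m^{\sigma_m}\|^2/\|R_m^{\rm MR}\|^2=1+t_m^2+o(1)$.*

(b) *If $\sigma_m=\ell_m$ and $K_\ell^*K_\ell=s_m^2I+o(1)$ for scalars $s_m>0$, then $\|R_m^{\rm G}\|/\|R_m^{\rm MR}\|=s_m+o(1)$.*

*Proof.* We drop the index $m$ and write $\approx$ for equality up to a matrix of norm $o(\|W\|)$. By Proposition 1(i), the spectral norms of $U$, $\Theta$ and $\Theta^{-1}$ are bounded in $m$. Since $(\Theta-\ell)^{1/2}W\approx0$, we have $\Theta W\approx\ell W$. We also have $U^*\phi(\Theta)W\approx0$ for uniformly bounded functions $\phi$. By (10), $\|R^\sigma\|^2=(2+o(1))\|W\|^2$.

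Take $J=\phi(\Theta)U$ and $Z=WJ^*+JW^*$ in Proposition 1(iii). Then
$$ZU\approx WJ^*U,\qquad U^*ZU\approx0,\qquad\Theta Z+Z\Theta\approx WJ^*(\Theta+\ell)+(\Theta+\ell)JW^* .$$
The corresponding residual therefore satisfies
$$Q^*R(Y)Q\approx L\begin{bmatrix}0\\W\end{bmatrix}^*+\begin{bmatrix}0\\W\end{bmatrix}L^*,\qquad L=\begin{bmatrix}I+(\ell-\sigma)U^*J\\-(\Theta+\ell)J\end{bmatrix}.\tag{13}$$
Since $L^*[0;\,W]\approx0$, its squared norm is $2\|WL^*\|^2+o(\|W\|^2)$.

(a) Choose $J=-(\Theta+\ell)^{-1}U_\ell/(1+t^2)$. Then $L=[I;\,U_\ell]/(1+t^2)+o(1)$, so
$$\|R^{\rm MR}\|^2\le(2+o(1))\frac{\|W\|^2}{1+t^2}.$$
Conversely, $WU_\ell^*+U_\ell W^*$ satisfies the equation for $N$ in (11) up to $\approx$. Hence $N\approx WU_\ell^*+U_\ell W^*$ and $\|N\|^2=(2t^2+o(1))\|W\|^2$. Now (12) gives the matching lower bound.

(b) Here $U_\ell=0$, so part (a) gives $\|R^{\rm MR}\|^2=(2+o(1))\|W\|^2$. Choose $J=-(\Theta+\ell)^{-1}U$. Then $L=[I;\,U]$, so $QL$ has the same range as $E_{m+1}$, and $L^*L=K_\ell^*K_\ell$.

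By (13), the leading block of $R(Y)$ in (2) is $\approx0$. Since $a\preceq T\preceq b$, this forces $R(Y)\approx R^{\rm G}$. Thus $\|R^{\rm G}\|^2=(2s^2+o(1))\|W\|^2$. ∎

**Theorem 3.** *Let $r=1$ and let $\mu$ have infinite support. Then*
$$\limsup_{m\to\infty}\frac{\|R_m^{\sigma_m}\|}{\|R_m^{\rm MR}\|}\le\psi\Big(\frac{2a(b+\sigma)}{(a+\sigma)(a+b)}\Big).\tag{14}$$
*For all $0<a<b$ and $\sigma\in[0,a]$, equality holds for some $S$ and $c$. In particular:*

(a) *For PMR the bound is $(3\kappa+1)/\sqrt{8\kappa(\kappa+1)}$, and its supremum over $\kappa$ is $3/\sqrt8$.*

(b) *For $\sigma_m=a$, and for $\sigma_m=\ell_m$, the ratio tends to $1$.*

*Proof.* By Proposition 2, Lemma 2(a) and Proposition 1(iv), the ratio equals
$$\frac{\|K_\ell\|\,\|K_{\sigma_m}\|}{K_\ell^*K_{\sigma_m}}+o(1).\tag{15}$$
Each $K_x$ is a multiple of $(T_{m+1}+x)^{-1}e_{m+1}$. Thus $K_{\sigma_m}$ is a multiple of $\Psi K_\ell$, where
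$$\Psi=(T_{m+1}+\ell)(T_{m+1}+\sigma_m)^{-1}.$$
This matrix is positive definite, with condition number at most
$$\chi_m=\frac{(a+\ell)(b+\sigma_m)}{(a+\sigma_m)(b+\ell)} .$$
The Kantorovich inequality states that $\|k\|\,\|\Psi k\|\le\psi(\chi_m)\,k^*\Psi k$ for every vector $k$. Letting $m\to\infty$ proves (14), and (a) and (b) follow.

Equality holds in the Kantorovich inequality when $k$ lies in the span of the two extreme eigenvectors and its squared components are inversely proportional to the eigenvalues. Choose a $2\times2$ Jacobi matrix $H$ with eigenvalues $a$ and $b$ such that $k=(H+a)^{-1}e_2$ has this property for $(H+a)(H+\sigma)^{-1}$. This is possible because the squared last components of the eigenvectors of $H$ can be any two positive numbers with sum $1$.

Let $\epsilon_j\downarrow0$ with $\epsilon_1<(b-a)/2$. Let $H_j$ have the eigenvectors of $H$ and the eigenvalues $a+\epsilon_j$ and $b-\epsilon_j$. Form the infinite Jacobi matrix $S$ with diagonal blocks $H_1,H_2,\dots$, joining $H_j$ to $H_{j+1}$ by the entry $\epsilon_{j+1}$, and take $c=e_1$.

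The coupling is bounded above and below by $\pm\bigoplus_j\epsilon_jI_2$, so $a\preceq S\preceq b$. Both endpoints lie in the spectrum, because $S$ is a compact perturbation of $\bigoplus_jH$. For odd $m\to\infty$,
$$(T_{m+1}+x)^{-1}e_{m+1}=[0;\,(H+x)^{-1}e_2]+o(1)$$
uniformly in $x\ge0$. Along this subsequence, (15) converges to the bound in (14). ∎

Together, Theorems 1 and 3 show that for $r=1$ the shift $\sigma=a$ gives a method of Galerkin cost whose iterates are semi-definite and whose residuals are strictly decreasing and asymptotically minimal. Since that method belongs to the framework of [9], the residual-minimizing modification proposed there (NKS) is asymptotically minimal as well.

The extremal example above has oscillating Lanczos coefficients. When the coefficients converge, which defines the matrix Nevai class (see [3]), the gap is smaller and any block size can be treated.

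**Theorem 4.** *Let $r\ge1$. Suppose that, for some $a_*<b_*$,*
$$\alpha_j\to\frac{a_*+b_*}2I,\qquad\beta_j^*\beta_j\to\Big(\frac{b_*-a_*}4\Big)^2I .$$
*Put $\kappa_*(x)=(b_*+x)/(a_*+x)$. Then*
$$\lim_{m\to\infty}\frac{\|R_m^{\sigma_m}\|}{\|R_m^{\rm MR}\|}=\psi\bigg(\sqrt{\frac{\kappa_*(\sigma)}{\kappa_*(a)}}\bigg)\le\psi(\sqrt2)<1.0151,\qquad\lim_{m\to\infty}\frac{\|R_m^{\rm G}\|}{\|R_m^{\rm MR}\|}=\psi\big(\sqrt{\kappa_*(a)}\big).$$

*Proof.* After unitary changes of basis within the blocks, we may take each $\beta_j$ positive definite. Then $\beta_j\to\beta_*I$, where $\beta_*=(b_*-a_*)/4$.

Reverse the block order in $T_m$ and extend it by $bI$. The resulting operators have spectra in $[a,b]$. They converge strongly to $H\otimes I_r$, where $H$ is the half-line Jacobi matrix with constant coefficients and spectrum $[a_*,b_*]$. Hence $a\le a_*$, and the resolvents at $-x$ converge strongly, uniformly for $x\in[0,b]$.

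Direct substitution shows that
$$\beta_*(H+x)^{-1}e_1=(\rho,-\rho^2,\rho^3,\dots)^T,\qquad\rho=\rho(x)=\frac{\sqrt{\kappa_*(x)}-1}{\sqrt{\kappa_*(x)}+1}.$$
Therefore, uniformly for $x,y\in[0,b]$,
$$\beta_mM_m(x)\to\rho(x)I,\qquad K_x^*K_y\to\big(1-\rho(x)\rho(y)\big)^{-1}I .\tag{16}$$
By (5), all singular values of $\Phi(x)$ are $(\rho(x)+o(1))^m$. By (16), the matrices $K_{\theta_i}^*Q_0$ and their inverses are bounded for large $m$. Proposition 1(v) then gives, uniformly in $i$,
$$\|w_i\|=\|g_i\|\,\big(\rho(\theta_i)+o(1)\big)^m .$$

The measure with masses $\|g_i\|^2$ at $\theta_i$ and $\|Q_0^*\underline G\|^2$ at $-\sigma_m$ has the same moments as $\mu$ up to order $2m$. It is supported in $[-b,b]$, so it converges weakly to $\mu$. For each $\epsilon>0$, the sum $\sum_{\theta_i<a+\epsilon}\|g_i\|^2$ is therefore bounded away from zero for large $m$.

Since $\rho$ is strictly decreasing, the share of $\|W\|^2$ carried by the $\theta_i\ge a+2\epsilon$ tends to zero. Hence $\delta_m\to0$.

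By (16) and Proposition 1(iv), Lemma 2(a) applies with
$$1+t_m^2\to\frac{(1-\rho(a)\rho(\sigma))^2}{(1-\rho(a)^2)(1-\rho(\sigma)^2)}=\psi\Big(\sqrt{\kappa_*(\sigma)/\kappa_*(a)}\Big)^2 .$$
Moreover, $1\le\kappa_*(\sigma)/\kappa_*(a)\le(a_*+a)/a_*\le2$. Finally, for the shifts $\ell_m$, Lemma 2(b) applies with $s_m\to(1-\rho(a)^2)^{-1/2}=\psi(\sqrt{\kappa_*(a)})$. ∎

### 4.3 A bound at every iteration

For an ill-conditioned problem, $\tau$ may remain small for many steps, and Corollary 1 then gives no information. A one-sided Weyl-type condition on $\mu$ covers this phase as well.

**Theorem 5.** *Let $r=1$. Suppose that, for some $D\ge1$ and $0\le\gamma<2$,*
$$\mu[0,tx]\le D\,t^\gamma\,\mu[0,x]\qquad\text{for all }x\ge2a,\ t\ge1 .\tag{17}$$
*Then, for every $m$ and every $0\le\sigma\le\ell_m$,*
$$\|R_m^\sigma\|\le18\sqrt{\frac D{2-\gamma}}\;\|R_m^{\rm MR}\| .$$

*Proof.* Let $x_0=(2\sum_i\theta_i^{-2})^{-1/2}$. For $0\le x\le x_0$,
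$$p(x)p(-x)=p(0)^2\prod_i(1-x^2/\theta_i^2)\ge p(0)^2/2 .$$
Thus $h(x)\le2h(0)^2|p(x)|$ on $[0,x_0]$, and $\int_{[0,x_0]}h^2\,d\mu\le4h(0)^4$. Put $x_1=\max(x_0,2a)$. Whichever value $x_1$ takes, (7) gives
$$h(x_1)^2\mu[0,x_1]\le I_1:=\int_{[0,x_1]}h^2\,d\mu\le\frac{81}{16}\|R^{\rm MR}\|^2 .$$

The number $s=\sum_ix_1/\theta_i$ is at least $1/\sqrt2$. Hence $\sum_ix_1/(x_1+\theta_i)\ge s/(1+s)>2/5$. For $t\ge1$ this yields
$$\frac{h(x_1)}{h(tx_1)}=\prod_i\Big(1+\frac{(t-1)x_1}{x_1+\theta_i}\Big)\ge\frac{2t+3}5 .$$
Integration by parts and (17) now give
$$\int_{(x_1,\infty)}h^2\,d\mu\le h(x_1)^2\int_1^\infty\frac{100\,\big(\mu[0,tx_1]-\mu[0,x_1]\big)}{(2t+3)^3}\,dt\le\Big(\frac{25D}{2(2-\gamma)}-1\Big)I_1 .$$
Consequently,
$$\int h^2\,d\mu\le\frac{64D}{2-\gamma}\|R^{\rm MR}\|^2 .$$
By (8) and (7), the ratio is at most $16\sqrt{D/(2-\gamma)}+9/8$. The claim follows because $D/(2-\gamma)\ge1/2$. ∎

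## 5 Examples

All values in this section come from closed formulas.

**Example 1.** Let $S=\operatorname{tridiag}(-1,2+a,-1)$ on $\ell^2(\mathbb N)$, with $0<a\le1$ and $c=e_1$. Theorem 4 applies with $a_*=a$ and $b_*=b=a+4$. The table lists the limiting ratios to MR. Its last column is the largest upper limit that PMR can have for $r=1$ at the given $\kappa$, by Theorem 3.

| $\kappa$ | Galerkin | PMR | $\sigma=a$ | PMR, worst $\mu$ |
|---|---|---|---|---|
| $10$ | 1.092 | 1.0112 | 1 | 1.0450 |
| $10^2$ | 1.520 | 1.0146 | 1 | 1.0589 |
| $10^4$ | 4.264 | 1.0150 | 1 | 1.0606 |
| $10^8$ | 42.05 | 1.0151 | 1 | 1.0607 |

The Galerkin ratio grows like $\frac12(\kappa/2)^{1/4}$. Here $\mu$ has density $\frac1{2\pi}\sqrt{(x-a)(b-x)}$, so $\mu[0,x]$ is comparable to $\min(1,x^{3/2})$ for $x\ge2a$, uniformly in $a$. Thus (17) holds with $\gamma=3/2$ and an absolute $D$. In particular, Theorem 5 has no Galerkin analogue.

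**Example 2.** Let $S$ be the $n\times n$ finite difference Dirichlet Laplacian on a cube in dimension $d\le3$, and let $c$ be a standard Gaussian vector. The ratio $\lambda_j/\lambda_1$ of the ordered eigenvalues is comparable to $j^{2/d}$, uniformly in the mesh.

The coefficients of $c$ in an eigenbasis are independent standard Gaussians. Fix $\epsilon>0$. By the strong law of large numbers, with probability at least $1-\epsilon$ the sum of the first $j$ squared coefficients is comparable to $j$ for all $j$, with constants depending only on $\epsilon$.

On this event, $\mu[0,x]$ is comparable to $\min(n,(x/a)^{d/2})$ for $x\ge a$. So (17) holds with $\gamma=d/2$ and $D=D(d,\epsilon)$. Hence PMR is within a mesh-independent factor of MR at every iteration.

**Example 3.** Some restriction on the shift is needed in Theorem 1. Take $c=e_1$ and
$$S=\begin{bmatrix}1&\beta\\\beta&\lambda\end{bmatrix},\qquad\lambda>\beta^2 .$$
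For any $\sigma\ge0$, equation (3) gives
$$\|R_1^\sigma\|^2=\frac{s^2+s/2}{\big(s+1/(1+\sigma)\big)^2},\qquad s=\frac{\beta^2}{(1+\sigma)^2}.$$
If $\sigma>3$, this exceeds $\|cc^*\|^2=1$ for large $\beta$. Since $a\to1$ as $\lambda\to\infty$, monotonicity can fail for any ratio $\sigma/a>3$.

The Hermitian assumption is also needed. Replacing $A$ by $A+i\omega I$ leaves (1) unchanged, but the PMR modification tends to zero as $\omega\to\infty$. The squared PMR residual then tends to the Galerkin value $\beta^2/2$, which can exceed $1$.

**Example 4.** Theorem 1 fails for $r=2$. Let
$$v=(1,s,-s)^T,\qquad S=\operatorname{diag}(0,1,2)+vv^*,\qquad c=(0,1,1)^T,$$
and project onto $v^\perp$, which contains $c$. The PMR condition is that the residual has zero compression to $Sv^\perp=\operatorname{span}(e_2,e_3)$. It is satisfied by
$$X=[-u,\ I]^*\begin{bmatrix}1/2&1/3\\1/3&1/4\end{bmatrix}[-u,\ I],\qquad u=(s,-s)^T .$$
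The residual is $\frac s6(e_1c^*+ce_1^*)$. Its norm is $s/3$, whereas $\|cc^*\|=2$.

Now take $C=[c,\epsilon c']$, where $c,c'$ is a basis of $v^\perp$. Border $S$ by a fourth row and column with diagonal entry $1$ and generic off-diagonal entries of size $\epsilon$, so that no breakdown occurs. Equation (3) is uniquely solvable for any $B$, so its solution depends continuously on $(T,B,G)$. As $\epsilon\to0$, the first PMR step therefore multiplies the residual norm by a factor tending to $s/6$, which is arbitrarily large.

## 6 Conclusions and outlook

For Hermitian negative definite $A$ and $r=1$, the PMR residual norm decreases strictly. Asymptotically it exceeds the minimal one by at most 6.07%, and by at most 1.51% when the Lanczos coefficients converge as in Theorem 4.

The gap has a simple source. The residual concentrates at the lower end of the spectrum, where the best direction is $K_a$, while PMR uses $K_0$. These two vectors are related by a matrix of condition number at most $2$. Using the shift $a$ removes the gap in the limit and preserves monotonicity.

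Several questions remain open.

- The percent-level constants are asymptotic. The finite-step bounds of Corollary 1 and Theorem 5 are much less precise, and we have not optimized their constants.
- For $r>1$, we do not know whether a universal limiting bound holds without the hypothesis of Theorem 4.
- Monotonicity is not established for shifts in $(a,3a]$ or for the varying shift $\sigma_m=\ell_m$.
- Restarts, rational Krylov subspaces and rounding errors are not covered.
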